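\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\def\prox{\operatorname{prox}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}

\title{\bf A short proof of the convergence rates of\\ totally asynchronous optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Magn\'usson, Feyzmahdavian and Johansson obtained convergence rates for the proximal incremental aggregated gradient (PIAG) method and for asynchronous block-coordinate descent (Async-BCD) under delays that may grow linearly with the iteration index. We give a short, self-contained proof of these rates, with the same assumptions and the same step-sizes. When time is measured by accumulated step-size, the delays are bounded, and one explicit Lyapunov function decreases along every trajectory of both methods. Each rate follows from this in a few lines. We also prove matching lower bounds by explicit examples. In the convex case the lower bound needs a restriction on the step-sizes, without which it is false.
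\end{abstract}

\section{Introduction}

An asynchronous algorithm lets each processor continue without waiting for the others. Its updates therefore use outdated gradients, and the objective value need not decrease. This loss of monotonicity is the main obstacle in the analysis, especially when the delays are unbounded.

Wu et al.\ \cite{source} considered delays of order $k^b$ at iteration $k$, where $b\in[0,1]$. They derived rates for PIAG on non-convex, convex and proximal Polyak--\L ojasiewicz (PL) problems, and for Async-BCD on non-convex problems. Their proof specializes two theorems of \cite{Wu22}. These rest in turn on a result about six coupled sequences, in the line of \cite{Feyzmahdavian21}. Its hypothesis is a family of inequalities weighted by products of contraction factors, and further lemmas are needed to fit each algorithm to it.

For bounded delays and constant step-sizes, a more direct method is known: add a linearly weighted sum of recent squared steps to the objective. Sun, Hannah and Yin \cite[Section 2]{Sun17} derive such a function for smooth Async-BCD from the energy of a delayed gradient flow. Sun et al.\ \cite{Sun19} apply it to PIAG, with coercivity or a boundedness assumption in the convex case. Zhu, Heath and Mitra \cite{Zhu26} use one in a short analysis of smooth aggregated gradient methods. In these works the weight of a step depends on its age in iterations, and the results do not cover the setting of \cite{source}.

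This paper discretizes the energy of \cite{Sun17} on the non-uniform grid $s_k=\sum_{t<k}\gamma_t$, where $\gamma_t$ is the step-size. This is the usual time scale of stochastic approximation, and the step-size principle of \cite{Wu22} says that on this scale the delays are at most a constant $\delta$. For an objective $P$ with minimum $P^\star$ and iterates $x_k$, the result is
\begin{equation}\label{eq:V}
V_k=P(x_k)-P^\star+\frac12\sum_{t<k}\Big(1-\frac{s_k-s_t}{\delta}\Big)_+\frac{\|x_{t+1}-x_t\|^2}{\gamma_t}.
\end{equation}
The contributions are as follows:
\begin{itemize}
\item We show by one deterministic argument that $V_k$ decreases for both PIAG and Async-BCD.
\item We deduce all four rates of \cite{source} by the textbook arguments for the proximal gradient method, with $V_k$ in place of the objective error. No sequence theorem is used, and $V_k$ has no parameter to adjust between the cases.
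\item We give the optimality claim of \cite{source} a precise form and prove it in dimension at most two.
\end{itemize}

\subsection*{Notation and Preliminaries}
Write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, $[m]=\{1,\ldots,m\}$, $(z)_+=\max(z,0)$ and $0^0=1$. For a proper closed convex function $r$, the point $\prox_r(x)$ is the minimizer of $r(y)+\frac12\|y-x\|^2$. The map $\prox_r$ is non-expansive, and $y=\prox_r(x)$ if and only if $x-y\in\partial r(y)$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. Given a partition $x=(x^{(1)},\ldots,x^{(m)})$, a differentiable $f$ is $\hat L$-block-wise smooth if its partial gradients satisfy $\|\nabla_i f(x)-\nabla_i f(y)\|\le\hat L\|x-y\|$ for all $i\in[m]$ whenever $x$ and $y$ differ in a single block. For $L$-smooth $f$, the proximal PL condition \cite{karimi16} on $P=f+r$ with constant $\sigma>0$ requires that, for all $x\in\operatorname{dom}r$,
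\begin{equation}\label{eq:PL}
\sigma(P(x)-P^\star)\le -L\min_y\Big\{\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+r(y)-r(x)\Big\}.
\end{equation}

\section{Problem Statement}

The problem is
\[
\min_{x\in\R^d}\ P(x)=f(x)+r(x),
\]
where $f$ is smooth and $r$ is proper, closed and convex. The minimum $P^\star$ is attained at a point $x^\star$. Both methods start at $x_0\in\operatorname{dom}r$, and we write $\Delta=P(x_0)-P^\star$.

\subsection{PIAG}
Here $f=\frac1n\sum_{i=1}^nf^{(i)}$. With integer delays $\tau_k^{(i)}\in[0,k]$, the method \cite{aytekin16} is
\[
g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}(x_{k-\tau_k^{(i)}}),\qquad x_{k+1}=\prox_{\gamma_kr}(x_k-\gamma_kg_k).
\]
We put $\tau_k=\max_i\tau_k^{(i)}$.

\subsection{Async-BCD}
Here $r(x)=\sum_{j=1}^mr^{(j)}(x^{(j)})$, with each $r^{(j)}$ closed and convex. With an integer delay $\tau_k\in[0,k]$, iteration $k$ of the method \cite{liu2014} changes only one block $j=j_k$:
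\begin{equation}\label{eq:bcd}
g_k=\nabla_jf(x_{k-\tau_k}),\qquad x_{k+1}^{(j)}=\prox_{\gamma_kr^{(j)}}(x_k^{(j)}-\gamma_kg_k).
\end{equation}
We use the standard model of uniform sampling, in which $j_k$ is uniform on $[m]$ and independent of $x_k$. A remark in Appendix~\ref{app:bcd} covers the shared-memory implementation of \cite{source} when computing times depend on the block, so that this independence may fail.

\section{Main Result}

The delay model is that of \cite{source}.
\begin{assumption}\label{asm}
There are $a\in(0,1)$, $b\in[0,1]$ and $c\ge0$ such that $\tau_k\le\min(k,ak^b+c)$ for all $k\in\N_0$.
\end{assumption}
Let $\phi(k)=k^{1-b}$ if $b<1$, and $\phi(k)=\ln k$ if $b=1$. Fix any $h\in(0,1)$ and put $\delta=h/L$, where the smoothness constant $L$ is specified in each theorem. The step-sizes of \cite{source} are
\begin{equation}\label{eq:step}
\gamma_k=\frac{\delta}{a\big(\frac{k+c}{1-a}\big)^b+c+1}.
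\end{equation}
Recall that $s_k=\sum_{t<k}\gamma_t$. Under Assumption~\ref{asm}, these step-sizes satisfy
\begin{align}
s_{k+1}-s_{k-\tau_k}&\le\delta, &&\forall k\in\N_0,\label{eq:window}\\
s_k&\ge\gamma_1\phi(k), &&\forall k\in\N.\label{eq:growth}
\end{align}
Indeed, $\tau_k\le ak+c$, so every $t\ge k-\tau_k$ has $\frac{t+c}{1-a}\ge k$ and hence $\gamma_t\le\delta/(\tau_k+1)$. This gives \eqref{eq:window}. Summing $\gamma_{t-1}\ge\gamma_t\ge\gamma_1t^{-b}$ over $t\in[k]$ gives \eqref{eq:growth}. The upper bounds use nothing else about the delays or the step-sizes.

\subsection{PIAG}

The first theorem contains \cite[Theorem 1]{source}.

\begin{theorem}\label{theo:piag}
Let each $f^{(i)}$ be $L_i$-smooth and put $L=(\frac1n\sum_iL_i^2)^{1/2}$. Run PIAG with positive step-sizes satisfying \eqref{eq:window}. Then the following hold for all $k\in\N$.
\begin{enumerate}[(i)]
\item There are $\xi_t\in\partial r(x_t)$, $t\in\N$, with
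\[
\min_{1\le t\le k}\|\nabla f(x_t)+\xi_t\|^2\le\frac{4\Delta}{(1-h)s_k}.
\]
\item If every $f^{(i)}$ is convex, then
\[
P(x_k)-P^\star\le\frac{A\Delta+\frac12\|x_0-x^\star\|^2}{A+s_k},\qquad A=\frac{(1+h)\delta}{1-h}.
\]
\item If \eqref{eq:PL} holds, then
\[
P(x_k)-P^\star\le2^{-\mu s_k}\Delta,\qquad\mu=\frac{(1-h)\sigma}{2+\sigma\delta}.
\]
\end{enumerate}
In particular, under Assumption~\ref{asm} and \eqref{eq:step}, the bounds in (i) and (ii) are $O(1/\phi(k))$, and the bound in (iii) is $O(\lambda^{\phi(k)})$ with $\lambda=2^{-\mu\gamma_1}\in(0,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:piag}.
\end{proof}

Parts (ii) and (iii) concern the last iterate and need no boundedness assumption. The bound in (ii) is exactly that of \cite[Theorem 2]{Wu22}, including its constants.

\subsection{Async-BCD}

The second theorem contains \cite[Theorem 2]{source}.

\begin{theorem}\label{theo:bcd}
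Let $f$ be $\hat L$-block-wise smooth, put $L=\hat L$, and define $\tilde\nabla P(x)=L(\prox_{r/L}(x-\nabla f(x)/L)-x)$. Run Async-BCD with deterministic positive step-sizes satisfying \eqref{eq:window}. Then, for all $k\in\N$,
\[
\min_{t\le k}E\big[\|\tilde\nabla P(x_t)\|^2\big]\le\frac{4m\Delta}{(1-h)s_k}.
\]
Under Assumption~\ref{asm} and \eqref{eq:step}, this bound is $O(1/\phi(k))$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bcd}.
\end{proof}

\subsection{Optimal convergence rate}

Theorem 3 of \cite{source} asserts that these rates are order-optimal. We understand this in the usual worst-case sense: the step-size sequence and the horizon $k$ are given, and then the problem is chosen. It suffices to take $r\equiv0$ and $n=m=1$, in which case the two methods coincide and $\tilde\nabla P=-\nabla f$.

\begin{theorem}\label{theo:lower}
Fix $a,b,c$ as in Assumption~\ref{asm} and $L>0$. There are delays satisfying Assumption~\ref{asm} and integers $N_k=O(\phi(k))$ with the following properties, for every non-negative step-size sequence and every $k\in\N$. In each case $f$ is $L$-smooth and $\Delta>0$.
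\begin{enumerate}[(i)]
\item For some $f$ and $x_0$, we have $\min_{t\le k}\|\nabla f(x_t)\|^2\ge L\Delta/(56N_k)$.
\item If \eqref{eq:window} holds with $\delta$ replaced by $H/L$, for any finite $H>0$, then for some convex $f$ and some $x_0$, we have $P(x_k)-P^\star\ge L\|x_0-x^\star\|^2/(4HN_k+2)$.
\item Given $\sigma\in(0,L)$, for some $f$ satisfying \eqref{eq:PL} and some $x_0$, we have $P(x_k)-P^\star\ge q^{2N_k}\Delta$, where $q=(\sqrt L-\sqrt\sigma)/(\sqrt L+\sqrt\sigma)$.
\end{enumerate}
\end{theorem}

The restriction in (ii) is not stated in \cite{source}, but some restriction is necessary. If $b=0$ and $a+c<1$, then all delays vanish and PIAG is the proximal gradient method. With the unbounded silver step-sizes, its error on convex problems is $O(L\|x_0-x^\star\|^2k^{-\log_2(1+\sqrt2)})$ at $k=2^j-1$ \cite{Bok24}, which is of smaller order than $1/\phi(k)=1/k$.

\subsubsection{Proof of Theorem \ref{theo:lower}}

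Following \cite{source}, we freeze the gradient over successive epochs. Put
\[
T_0=0,\qquad T_{i+1}=T_i+\lfloor aT_i^b\rfloor+1,\qquad\tau_t=t-T_i\quad\text{for }t\in[T_i,T_{i+1}).
\]
Then $\tau_t\le\min(t,at^b)$, and
\begin{equation}\label{eq:epoch}
x_t=x_{T_i}-(s_t-s_{T_i})\nabla f(x_{T_i}),\qquad T_i\le t\le T_{i+1}.
\end{equation}
Let $N=N_k$ be the number of $i\in\N_0$ with $T_i<k$. For $i\ge1$, epoch $i$ has more than $aT_i^b$ indices, all at most $2T_i$, so the sum of $t^{-b}$ over it is at least $a/2$. Epochs $1,\ldots,N-2$ lie in $[k]$. Hence $N\le2+\frac2a\sum_{t=1}^kt^{-b}=O(\phi(k))$.

\textbf{Case (i).} The gradient must be large inside the epochs as well as at their ends. Put $y_i=Ls_{T_i}/3$. Define a continuous $\theta:\R\to\R$ with $\theta(0)=0$ and slope $1$ outside $[0,y_N]$ as follows. On each $[y_i,y_{i+1}]$, $i<N$, it rises with slope $1$ through as many full periods $2\pi$ as fit, and then stays constant. Thus $\theta\in2\pi\mathbb Z$ at $y_0,\ldots,y_N$ and on the flat pieces, whose total length is at most $2\pi N$. In particular, $(\cos\theta)'=-\sin\theta$ everywhere. Let $x_0=(0,0)$ and
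\[
f(y,z)=\frac L3\Big((1-\cos\theta(y))\sin z-\int_0^y\cos\theta(w)\,dw\Big),
\]
so that
\[
\nabla f=\frac L3\big(\sin\theta\sin z-\cos\theta,\ (1-\cos\theta)\cos z\big).
\]
The Jacobian of this vector with respect to $(\theta,z)$ is symmetric, with absolute row sums at most $L$. Since $\theta$ is $1$-Lipschitz, $f$ is $L$-smooth. It attains its minimum, being periodic in $z$, and periodic in $y$ on each side of $[0,y_N]$. The integral equals $\sin\theta(y)$ plus the flat length to the left of $y$, so $\Delta\le\frac L3(2\pi N+3)$.

Now $\nabla f(y_i,0)=(-L/3,0)$, so \eqref{eq:epoch} gives $x_t=(Ls_t/3,0)$ for $t\le k$. On the line $z=0$,
\[
\|\nabla f\|^2=\frac{L^2}9\big(\cos^2\theta+(1-\cos\theta)^2\big)\ge\frac{L^2}{18}\ge\frac{L\Delta}{56N}.
\]

\textbf{Case (ii).} As in \cite{drori2014}, take the Huber function $f(x)=Lx^2/2$ for $|x|\le1$ and $f(x)=L(|x|-\frac12)$ otherwise. Start at $x_0=2Ls_k+1$. Then $x_t=x_0-Ls_t\ge1$ for $t\le k$, and $f(x_k)=Lx_0^2/(4Ls_k+2)$. The step-sizes in each epoch sum to at most $H/L$, so $Ls_k\le HN$.

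\textbf{Case (iii).} For $\nu\in[\sigma,L]$, the function $f(x)=\nu x^2/2$ satisfies \eqref{eq:PL}. With $x_0=1$, \eqref{eq:epoch} gives $x_k=p(\nu)$, where $p$ is a real polynomial of degree at most $N$ with $p(0)=1$. By the extremal property of Chebyshev polynomials, every such polynomial has $\max_{[\sigma,L]}|p|\ge2/(q^N+q^{-N})\ge q^N$ \cite[Section 6.11]{Saad03}. Choose a maximizing $\nu$ and use $f(x_k)=p(\nu)^2\Delta$. \qed

\section{Conclusion}

The rates of \cite{source} for PIAG and Async-BCD all follow from the decrease of the single function \eqref{eq:V}. Measured in accumulated step-size, they are the ordinary rates of the proximal gradient method. The growth of the delays enters only when this time is converted back into iterations.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{theo:piag}}\label{app:piag}

We first prove a lemma for both methods. For this purpose, regard PIAG as having a single block, so that $j_k=1$, $\nabla_1f=\nabla f$ and $r^{(1)}=r$. Put $v_k=(x_k^{(j_k)}-x_{k+1}^{(j_k)})/\gamma_k$. Then $\|x_{k+1}-x_k\|=\gamma_k\|v_k\|$, and the proximal update says that
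\begin{equation}\label{eq:xi}
\xi_{k+1}:=v_k-g_k\in\partial r^{(j_k)}(x_{k+1}^{(j_k)}).
\end{equation}
Let $I_k=\{0\le t\le k:\ s_{k+1}-s_t\le\delta\}$ index the steps in the last $\delta$ units of time. Define $u_k\ge0$ and $D_k$ by
\[
u_k^2=\frac1\delta\sum_{t\in I_k}\gamma_t\|v_t\|^2,\qquad D_k=\|v_k\|^2+u_k^2.
\]
By \eqref{eq:window}, $I_k$ contains $k-\tau_k,\ldots,k$. Since $\sum_{t\in I_k}\gamma_t\le\delta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:path}
\sum_{t=k-\tau_k}^k\|x_{t+1}-x_t\|\le\sum_{t\in I_k}\gamma_t\|v_t\|\le\delta u_k.
\end{equation}
Consequently, for every $y$ on the segment $[x_k,x_{k+1}]$,
\begin{equation}\label{eq:error}
\|\nabla_{j_k}f(y)-g_k\|\le L\delta u_k=hu_k.
\end{equation}
For PIAG this uses $\frac1n\sum_iL_i\le L$. For Async-BCD it uses the fact that each piece of the path $x_{k-\tau_k},\ldots,x_k,y$ changes a single block.

\begin{lemma}\label{lem}
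In the setting of Theorem~\ref{theo:piag} or Theorem~\ref{theo:bcd}, the function \eqref{eq:V} satisfies, on every trajectory and for all $k\in\N_0$,
\begin{align}
V_{k+1}&\le V_k-\tfrac{1-h}2\gamma_kD_k,\label{eq:decrease}\\
V_{k+1}&\le P(x_{k+1})-P^\star+\tfrac\delta2D_k.\label{eq:size}
\end{align}
\end{lemma}
\begin{proof}
By the mean value theorem for $f$ and the subgradient \eqref{eq:xi} for $r$, there is $y\in[x_k,x_{k+1}]$ such that
\[
P(x_{k+1})-P(x_k)\le-\gamma_k\langle\nabla_{j_k}f(y)+v_k-g_k,\,v_k\rangle\le-\gamma_k\|v_k\|^2+h\gamma_ku_k\|v_k\|,
\]
where the last step is \eqref{eq:error}. Let $M_k=\sum_{t<k}(1-\frac{s_k-s_t}\delta)_+\gamma_t\|v_t\|^2$ be the sum in \eqref{eq:V}. To obtain $M_{k+1}$, add the term $t=k$, which has weight $1$, and then replace $s_k$ by $s_{k+1}$. The weights with $t\in I_k$ drop by exactly $\gamma_k/\delta$, and all other weights become zero. Hence
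\[
M_{k+1}\le M_k+\gamma_k\|v_k\|^2-\gamma_ku_k^2,\qquad M_{k+1}\le\delta u_k^2.
\]
The second inequality gives \eqref{eq:size}. Adding half of the first to the bound on $P(x_{k+1})-P(x_k)$ gives
\[
V_{k+1}-V_k\le-\tfrac12\gamma_kD_k+h\gamma_ku_k\|v_k\|\le-\tfrac{1-h}2\gamma_kD_k.\qedhere
\]
\end{proof}

Since $V_0=\Delta$ and $V_k\ge P(x_k)-P^\star\ge0$, summing \eqref{eq:decrease} gives
\begin{equation}\label{eq:sum}
\sum_{t=0}^\infty\gamma_tD_t\le\frac{2\Delta}{1-h}.
\end{equation}
We now turn to the three claims about PIAG.

\textbf{Case (i).} By \eqref{eq:xi} and \eqref{eq:error},
\begin{equation}\label{eq:residual}
\|\nabla f(x_{t+1})+\xi_{t+1}\|^2\le(\|v_t\|+hu_t)^2\le2D_t.
\end{equation}
Multiply by $\gamma_t$, sum over $t<k$ and apply \eqref{eq:sum}.

\textbf{Case (ii).} We start from the standard estimate for convex components (cf.\ \cite{aytekin16,Feyzmahdavian21}). Smoothness and convexity of $f^{(i)}$, both applied at $z_i=x_{t-\tau_t^{(i)}}$, give
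\[
f^{(i)}(x_{t+1})-f^{(i)}(x^\star)\le\langle\nabla f^{(i)}(z_i),x_{t+1}-x^\star\rangle+\tfrac{L_i}2\|x_{t+1}-z_i\|^2.
\]
Here $\|x_{t+1}-z_i\|\le\delta u_t$ by \eqref{eq:path}. Average over $i$, add $r(x_{t+1})-r(x^\star)\le\langle\xi_{t+1},x_{t+1}-x^\star\rangle$, and use \eqref{eq:size}:
\[
V_{t+1}\le\langle v_t,x_{t+1}-x^\star\rangle+\tfrac{(1+h)\delta}2D_t.
\]
Multiply by $\gamma_t$. Since $\gamma_tv_t=x_t-x_{t+1}$, expanding the square and using \eqref{eq:decrease} yields
\[
\gamma_tV_{t+1}\le\tfrac12\|x_t-x^\star\|^2-\tfrac12\|x_{t+1}-x^\star\|^2+A(V_t-V_{t+1}).
\]
Sum over $t<k$. As $V_t$ is non-increasing, we get $s_kV_k\le\frac12\|x_0-x^\star\|^2+A(\Delta-V_k)$, which proves (ii).

\textbf{Case (iii).} If $\xi\in\partial r(x)$, then $r(y)-r(x)\ge\langle\xi,y-x\rangle$, so the right side of \eqref{eq:PL} is at most $\frac12\|\nabla f(x)+\xi\|^2$. Thus \eqref{eq:residual} and \eqref{eq:size} give $V_{t+1}\le(\frac1\sigma+\frac\delta2)D_t$, and \eqref{eq:decrease} then gives
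\[
(1+\mu\gamma_t)V_{t+1}\le V_t.
\]
Now $\mu\gamma_t\le\mu\delta<1$, and $1+z\ge2^z$ on $[0,1]$. Hence $V_k\le2^{-\mu s_k}\Delta$.

The rates in terms of $\phi(k)$ follow from \eqref{eq:growth}. \qed

\section{Proof of Theorem \ref{theo:bcd}}\label{app:bcd}

Let $j=j_k$, and write $\tilde\nabla_jP$ for block $j$ of $\tilde\nabla P$. By \eqref{eq:xi}, $x_{k+1}^{(j)}=\prox_{r^{(j)}/L}(x_{k+1}^{(j)}+(v_k-g_k)/L)$. For $z\in\R^d$, put $w=L(z^{(j)}-x_{k+1}^{(j)})$. The triangle inequality and non-expansiveness give
\begin{equation}\label{eq:prox}
\begin{split}
\|\tilde\nabla_jP(z)\|&\le\|w\|+L\big\|\prox_{r^{(j)}/L}(z^{(j)}-\nabla_jf(z)/L)-x_{k+1}^{(j)}\big\|\\
&\le\|w\|+\|w-v_k\|+\|\nabla_jf(z)-g_k\|.
\end{split}
\end{equation}
Take $z=x_k$. Then $w=L\gamma_kv_k$ with $L\gamma_k\le h<1$, so by \eqref{eq:error} the right side is at most $\|v_k\|+hu_k\le\sqrt{2D_k}$. Since $j_k$ is uniform and independent of $x_k$,
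\[
E\big[\|\tilde\nabla P(x_k)\|^2\big]=m\,E\big[\|\tilde\nabla_{j_k}P(x_k)\|^2\big]\le2m\,E[D_k].
\]
Multiplying by $\gamma_k$, summing, and applying \eqref{eq:sum} and \eqref{eq:growth} proves the theorem. \qed

\medskip
\noindent\emph{Remark.} The rate also holds for the implementation in \cite[Algorithm 2]{source} when the delays depend on the blocks drawn. There, each iterate $x_t$ is read by a worker, which draws a block $J_t$ uniformly and independently of $x_t$. As no processor stops, this worker writes at some iteration $k$ with $k-\tau_k=t$, and distinct $t$ give distinct $k$. Taking $z=x_t$ in \eqref{eq:prox} and using \eqref{eq:path} gives $\|\tilde\nabla_{J_t}P(x_t)\|^2\le(\|v_k\|+2u_k)^2\le5D_k$. Under Assumption~\ref{asm} we have $k\le(t+c)/(1-a)$, so for \eqref{eq:step} the ratio $\gamma_t/\gamma_k$ is bounded by a constant depending only on $a,b,c$. Applying \eqref{eq:sum} and then taking expectations shows that $\sum_t\gamma_tE[\|\tilde\nabla P(x_t)\|^2]<\infty$, which gives the rate $O(1/\phi(k))$.

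\begin{thebibliography}{12}

\bibitem{source}
X.~Wu, S.~Magn\'usson, H.~R. Feyzmahdavian, and M.~Johansson, ``Optimal convergence rates of totally asynchronous optimization,'' arXiv:2203.04611, 2022.

\bibitem{Wu22}
X.~Wu, S.~Magn\'usson, H.~R. Feyzmahdavian, and M.~Johansson, ``Delay-adaptive step-sizes for asynchronous learning,'' arXiv:2202.08550, 2022.

\bibitem{Feyzmahdavian21}
H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, 2021.

\bibitem{Sun17}
T.~Sun, R.~Hannah, and W.~Yin, ``Asynchronous coordinate descent under more realistic assumptions,'' in \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.08494.

\bibitem{Sun19}
T.~Sun, Y.~Sun, D.~Li, and Q.~Liao, ``General proximal incremental aggregated gradient algorithms: Better and novel results under general scheme,'' in \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1910.05093.

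\bibitem{Zhu26}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra, ``A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms,'' arXiv:2602.05304, 2026.

\bibitem{karimi16}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{ECML PKDD}, 2016, pp.~795--811.

\bibitem{aytekin16}
A.~Aytekin, H.~R. Feyzmahdavian, and M.~Johansson, ``Analysis and implementation of an asynchronous optimization algorithm for the parameter server,'' arXiv:1610.05507, 2016.

\bibitem{liu2014}
J.~Liu, S.~Wright, C.~R\'e, V.~Bittorf, and S.~Sridhar, ``An asynchronous parallel stochastic coordinate descent algorithm,'' in \emph{International Conference on Machine Learning}, 2014, pp.~469--477.

\bibitem{Bok24}
J.~Bok and J.~M. Altschuler, ``Accelerating proximal gradient descent via silver stepsizes,'' arXiv:2412.05497, 2024.

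\bibitem{drori2014}
Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: a novel approach,'' \emph{Mathematical Programming}, vol.~145, pp.~451--482, 2014.

\bibitem{Saad03}
Y.~Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM, 2003.

\end{thebibliography}

\end{document}
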